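# The Price of Optimism: an Exact Regret Formula for Deterministic Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic algorithms choose their actions deterministically. Xu and Zeevi showed that they can be nearly optimal and oracle-efficient for general function classes when contexts are i.i.d. We determine what deterministic algorithms can achieve when contexts are arbitrary. For every finite action and feedback structure, we give a one-round formula for their minimax regret over classes of $N$ functions. The formula is exact to first order, and a rule of the form "estimated reward plus bonus" attains it. With $K$ actions it gives $\sqrt{(K-1)T\log N}$. Regret smaller by a factor $\sqrt2$ is achievable with randomization, or with counterfactual replay under i.i.d. contexts. For general structures the loss is at most logarithmic. The computational price is much larger: a deterministic algorithm that makes polynomially many calls to offline and online regression oracles can be forced to incur linear regret. One further regression oracle, for squared residuals, restores the optimal rate.

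## 1 Introduction

### 1.1 Motivation

Most algorithms for contextual bandits with general function classes randomize over actions [2, 11, 21]. The UCCB algorithm of Xu and Zeevi [24] is an exception. It replays its past policies on the current context and builds a bonus from the resulting counterfactual counts. Its confidence bounds hold on average over the context distribution, and this frees the regret from the number of contexts.

That averaging requires i.i.d. contexts. Classical optimistic algorithms need no such assumption, but their regret depends on the eluder dimension [19], which can be as large as the function class itself [12]. Contexts that react to the learner are also central to reinforcement learning, which [24] names as the next target. Finally, the general-action results of [24] assume that each single-context problem is solvable by optimism. It is not clear what the limits of the principle are without these assumptions. We ask:

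> *Q1: What is the least regret that an optimistic, or any deterministic, algorithm can guarantee for general function classes, general action structures and arbitrary contexts?*
>
> *Q2: Can such algorithms be implemented with regression oracles?*

### 1.2 Contributions

**An exact formula, attained by optimism.** To each single-context model we attach a one-round quantity $\mathcal O_\beta$, the *optimism deficit*. Theorem 3, our main result, shows that the minimax regret of deterministic algorithms is, to first order,
$$\Psi=\inf_{\beta\ge0}\{T\mathcal O_\beta+\beta\log N\}.$$
An index rule attains it, so no other deterministic principle improves on optimism. Its bonus is the mutual information with $\mathrm{KL}$ replaced by $1-e^{-\mathrm{KL}}$.

**The statistical price of determinism.** For $K$ actions the formula gives $\sqrt{(K-1)T\log N}$ (Theorem 1). Under i.i.d. contexts, a variant of UCCB achieves $\sqrt{(K-1)T\log N/2}+K$ (Theorem 2). Counterfactual replay therefore gains something that no deterministic method can gain for arbitrary contexts. For general structures, the ratio to the randomized minimax regret is at most logarithmic, and it tends to one when single observations carry little information (Corollary 1).

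**The computational price of determinism.** Without i.i.d. contexts, regression oracles for the function class do not suffice for any efficient deterministic algorithm (Theorem 4). They do suffice once the bonus is also learned by regression (Theorem 5).

The formula concerns the worst class of a given size. It is asymptotically exact when $\log T+\log\log|\mathcal A|\ll\log N\ll\Psi$, where $\mathcal A$ is the action set. The rule that attains the exact constant enumerates the class.

### 1.3 Contextual bandits with arbitrary contexts

The learner knows the horizon $T$ and a class $\mathcal F=\{f_1,\dots,f_N\}$ of maps $\mathcal X\times\mathcal A\to[0,1]$, with $N\ge2$. In round $t$ it sees $x_t$, plays $a_t$, and observes $r_t\in[0,1]$. Let $H_t$ denote the history after $t$ rounds.

**Assumption 1 (realizability).** For some $f^*=f_{i^*}\in\mathcal F$ and all $t$, we have $\mathbb E[r_t\mid H_{t-1},x_t,a_t]=f^*(x_t,a_t)$.

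An *environment* consists of $f^*$, the reward distributions, and a rule for choosing $x_t$ from $H_{t-1}$. An *algorithm* specifies the law of $a_t$ given $(H_{t-1},x_t)$. It is *deterministic* if this law is always a point mass. Its regret is
$$\mathbb E\sum_{t=1}^T\Big[\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big].$$
We define
$$R^{\rm det}=\sup_{\mathcal X,\ |\mathcal F|\le N}\ \inf_{\text{deterministic algorithms}}\ \sup_{\text{environments}}\ \text{regret},$$
and we define $R^{\rm rand}$ in the same way with the infimum over all algorithms.

Logarithms are natural. For finite $\mathcal A$ we write
$$L=\log N,\qquad \ell=\log\big(26\,T^4\log(2|\mathcal A|)\big),\qquad \varepsilon=(\ell/L)^{1/3}.$$

### 1.4 Related literature

**Optimism with general function classes.** Besides [24], the closest algorithm is regularized optimistic information-directed sampling [16], which builds on the feel-good posterior of Zhang [26]. Its objective is linear in the action distribution, so it can be run deterministically. Its regret bound is $\sqrt{(320K+21)T\log N}$. The order $\sqrt{KT\log N}$ was therefore already attainable without randomization. Our contribution is the exact value for every structure, with a matching lower bound. Our weight update follows the idea of algorithmic beliefs [25] and of exploration by optimization [15]. The offline-oracle framework of [24] has been extended in [18], still with i.i.d. contexts.

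**Complexity measures.** With mutual information as the bonus, $\mathcal O_\beta$ becomes a Bayesian form of the decision-estimation coefficient [10, 25], which is related to the information ratio [20]. The general upper and lower bounds of that theory concern randomized algorithms and differ by a factor depending on the size of the class [9]. For bandits with expert advice, the optimal randomized rate up to constants was established in [6].

**Determinism in online classification.** For noiseless labels, the order of the deterministic mistake bound is known for apple tasting [7, 13]. Gaps between deterministic and randomized learners are known for bandit multiclass classification [8]. Both problems are instances of our framework. For infinite classes with an arbitrary action-independent baseline, deterministic algorithms have linear regret [14]. Our adversary deals sorted hypotheses into groups in rotation, a device from liar games [22].

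### 1.5 Organization

Section 2 treats $K$ actions. Section 3 gives the general formula. Section 4 studies regression oracles, and Section 5 concludes. The remaining proofs are in the appendices.

## 2 Optimism with finitely many actions

### 2.1 Optimism on average over hypotheses

The index of UCCB bounds the optimal reward on average over *contexts*, up to an offset that does not depend on the action. We have no context distribution, so we average over *hypotheses*.

**Lemma 1 (average optimism).** *Let $\mathcal A\subset\mathbb R^d$ be compact, and let $f$ be drawn from any distribution on finitely many affine functions. For every $\beta>0$,*
$$\mathbb E\max_a f(a)\le\max_a\{\mathbb Ef(a)+\beta\operatorname{Var}f(a)\}+\frac d{4\beta}.$$

This is a centered version of the argument in [20]. It covers $K\ge2$ unrelated actions with $d=K-1$, by placing them at the vertices of a simplex.

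### 2.2 The algorithm

The weights on hypotheses are updated with the following multipliers.

**Lemma 2 (multipliers).** *Let $P_i$ be finitely many distributions on a finite set $\mathcal Y$, let $w_i>0$, and put $G(Q)=\sum_iw_ie^{-\mathrm{KL}(P_i\|Q)}$.*

*(a) There are functions $u_i:\mathcal Y\to[0,\infty)$ with $\mathbb E_{P_i}\log u_i=0$ for all $i$ and $\sum_iw_iu_i(y)\le\max_QG(Q)$ for all $y$.*

*(b) Every maximizer $Q$ satisfies $G(Q)\,Q=\sum_iw_ie^{-\mathrm{KL}(P_i\|Q)}P_i$.*

> **Algorithm 1.** Input $\beta>0$. Let $w_1$ be uniform on $\{1,\dots,N\}$. In round $t$:
>
> 1. Observe $x_t$. Compute the mean $\mu_t(a)$ and variance $\sigma_t^2(a)$ of $f_i(x_t,a)$ under $i\sim w_t$.
> 2. Play $a_t\in\arg\max_a\{\mu_t(a)+\beta\sigma_t^2(a)\}$ and observe $r_t$.
> 3. Set $\tilde w(i)=w_t(i)(1+1/\beta)^{\Delta_i}$, where $\Delta_i=\max_af_i(x_t,a)-f_i(x_t,a_t)$.
> 4. Apply Lemma 2(a) to $\tilde w$ and $P_i=\mathrm{Ber}(f_i(x_t,a_t))$. Set $w_{t+1}(i)\propto\tilde w(i)[r_tu_i(1)+(1-r_t)u_i(0)]$, and discard hypotheses of weight zero.

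**Theorem 1 (deterministic regret with $K$ actions).** *Algorithm 1 with $\beta=\frac12\sqrt{(K-1)T/L}$ has regret at most $\sqrt{(K-1)TL}+L$ in every environment. Conversely,*
$$R^{\rm det}\ge(1-5\varepsilon)\sqrt{(K-1)TL}-3KL.$$
*Hence $R^{\rm det}=(1+o(1))\sqrt{(K-1)T\log N}$ whenever $\log T\ll\log N\ll T/K$.*

**Remark.** A sharply tuned SquareCB [11] gives $R^{\rm rand}\le\sqrt{(K-1)TL/2}$ (Appendix A.4). Every deterministic algorithm is thus asymptotically worse by a factor of at least $\sqrt2$. This includes algorithms that extract random bits from past rewards.

### 2.3 Key ideas underlying the lower bound

**Key idea 1: the adversary can discount hypotheses.** Suppose the adversary draws feedback from $Q$, while some hypothesis predicts $P$. Keeping this hypothesis at full weight costs $\mathrm{KL}(P\|Q)$ units of information. Against a deterministic learner the adversary knows the action in advance, so it may also multiply the weight by a factor $h$. The cost becomes
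$$h\,\mathrm{KL}(P\|Q)+h\log h-h+1.$$
The minimum over $h$ is $1-e^{-\mathrm{KL}(P\|Q)}$. In particular, refuting a hypothesis outright yields only one unit of information.

**Key idea 2: a polynomial potential.** Repeating one hard round forces regret of about $\min\{T\mathcal O_\beta,\beta L\}$, which can be half the true value. To force the sum, the adversary must adjust $\beta$ to the learner's pace of exploration. It reads $\beta$ from a high moment of the learner's remaining regret guarantees.

**Key idea 3: Bretagnolle–Huber replaces Pinsker.** Pinsker's inequality gives $\mathrm{KL}\ge2\,\mathrm{TV}^2$. The Bretagnolle–Huber inequality [4] gives
$$1-e^{-\mathrm{KL}(P\|Q)}\ge\mathrm{TV}(P,Q)^2,\tag{1}$$
with equality for disjoint supports. The missing factor $2$ accounts for the factor $\sqrt2$ in the regret.

### 2.4 Counterfactual replay under i.i.d. contexts

Let $\hat f_t$ be the predictor that Vovk's aggregating algorithm forms from $H_{t-1}$. On every sequence with labels in $[0,1]$, its total square loss exceeds that of the best $f\in\mathcal F$ by at most $L/2$ [5, 23].

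Following [24], define policies recursively at each context $x$. For $t\le K$, set $\pi_t(x)=t$. For $t>K$, let $n_t(x,a)$ count the rounds $\tau<t$ with $\pi_\tau(x)=a$, and let $m_t(x,a)$ be the average of $\hat f_\tau(x,a)$ over those rounds. Set
$$\pi_t(x)\in\arg\max_a\Big\{m_t(x,a)+\frac{T}{4\beta\,n_t(x,a)}\Big\},\tag{2}$$
with a fixed tie-breaking rule. In round $t$, replay $\pi_1,\dots,\pi_t$ on $x_t$ and play $\pi_t(x_t)$.

**Theorem 2 (replay removes the factor $\sqrt2$).** *If each context is drawn from a fixed distribution, independently of the past, then rule (2) with $\beta=\sqrt{(K-1)T/(2L)}$ has regret at most $\sqrt{(K-1)TL/2}+K$.*

## 3 A unified framework for general action structures

### 3.1 Illustrative models

Let $\mathcal A$ and the observation set $\mathcal Y$ be finite. A *model* $M$ assigns to each action $a$ a distribution $M(a)$ on $\mathcal Y$ and a mean reward $f_M(a)\in[0,1]$. Write $\Delta_M(a)=\max_{a'}f_M(a')-f_M(a)$.

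Fix an arbitrary set $\mathcal M$ of models. It plays the role of the "fixed-$x$-model" of [24]. A function class now consists of $N$ maps $F_i:\mathcal X\to\mathcal M$. In round $t$, with $M=F_{i^*}(x_t)$, the learner observes $y_t\sim M(a_t)$ and incurs regret $\Delta_M(a_t)$. We define $R^{\rm det}$ and $R^{\rm rand}$ as before.

**Example 1 (structured bandits).** Here $M(a)=\mathrm{Ber}(f_M(a))$, and $f_M$ ranges over any family, such as linear, generalized linear or concave functions.

**Example 2 (apple tasting).** A model is a binary label. The learner earns $1$ for guessing it, and sees the label only after guessing $1$.

**Example 3 (bandit classification).** A model is one of $K$ labels. The learner earns $1$ for guessing it, and sees only its reward.

**Example 4 (contextual MDPs).** A model is a finite episodic MDP with total reward in $[0,1]$. An action is a deterministic policy, and an observation is a trajectory.

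Our error terms do not depend on $|\mathcal Y|$ or $|\mathcal M|$. They depend on the action set only through $\log\log|\mathcal A|$.

### 3.2 Saturated information and the optimism deficit

For a finitely supported distribution $\nu$ on $\mathcal M$, let $f_\nu$ and $\Delta_\nu$ be the $\nu$-averages of $f_M$ and $\Delta_M$.

**Definition 1.** The *saturated information* of an action is
$$B_\nu(a)=\min_{Q}\ \mathbb E_{M\sim\nu}\big[1-e^{-\mathrm{KL}(M(a)\|Q)}\big],$$
where $Q$ ranges over distributions on $\mathcal Y$. The *optimism deficit* is
$$\mathcal O_\beta=\sup_\nu\min_a\{\Delta_\nu(a)-\beta B_\nu(a)\}.$$

Equivalently, $\mathcal O_\beta$ is the smallest offset such that, for every $\nu$,
$$\mathbb E_{M\sim\nu}\max_af_M(a)\le\max_a\{f_\nu(a)+\beta B_\nu(a)\}+\mathcal O_\beta .$$
It lies in $[0,1]$ and is nonincreasing in $\beta$. For comparison, the mutual information is $I_\nu(a)=\min_Q\mathbb E_\nu\mathrm{KL}(M(a)\|Q)$, and this minimum is attained at $Q=\mathbb E_\nu M(a)$.

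### 3.3 The algorithm and the regret formula

> **Algorithm 2.** Input $\beta>0$. Let $w_1$ be uniform. In round $t$:
>
> 1. Observe $x_t$. Let $\nu_t$ be the law of $M_i=F_i(x_t)$ under $i\sim w_t$.
> 2. Play $a_t\in\arg\max_a\{f_{\nu_t}(a)+\beta B_{\nu_t}(a)\}$ and observe $y_t$.
> 3. Set $\tilde w(i)=w_t(i)(1+1/\beta)^{\Delta_i}$, where $\Delta_i=\Delta_{M_i}(a_t)$.
> 4. Apply Lemma 2(a) to $\tilde w$ and $P_i=M_i(a_t)$. Set $w_{t+1}(i)\propto\tilde w(i)u_i(y_t)$, and discard hypotheses of weight zero.

**Theorem 3 (minimax regret of deterministic algorithms).** *For any $\mathcal M$, let $\Psi=\inf_{\beta\ge0}\{T\mathcal O_\beta+\beta L\}$. Algorithm 2 has regret at most $(1+\frac1{2\beta})(T\mathcal O_\beta+\beta L)$, and*
$$(1-5\varepsilon)\Psi-2L-1\ \le\ R^{\rm det}\ \le\ \Psi+\sqrt{2\Psi L}+L/2 .$$
*In particular, if $\ell\ll L\ll\Psi$, then $R^{\rm det}=(1+o(1))\Psi$, and Algorithm 2 with a suitable $\beta$ attains this value.*

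The theorem needs no analogue of the assumption in [24] that single-context problems are solvable by optimism. The bonus is not truncated, so the rule can select an action that is known to be poor but is informative.

To compare with randomized algorithms, put
$$k=\sup_{M,M',a}\mathrm{KL}(M(a)\|M'(a))\in[0,\infty],\qquad\Lambda=\min\{1+k,\,2\ell\}.$$

**Corollary 1 (price of determinism).** *If $\varepsilon<1/5$, then $R^{\rm rand}\ge(1-5\varepsilon)(\Psi-1)/\Lambda-2L$. Consequently, if $\ell\ll L\ll R^{\rm rand}$, then*
$$R^{\rm rand}\le R^{\rm det}\le(1+o(1))\,\Lambda\,R^{\rm rand}.$$

### 3.4 Applications in illustrative examples

**Linear action models.** For Bernoulli observations, (1) gives $B_\nu(a)\ge\operatorname{Var}_\nu f_M(a)$. Lemma 1 then yields $\mathcal O_\beta\le d/(4\beta)$ and $\Psi\le\sqrt{dTL}$. The simplex shows that the constant is sharp.

The analysis of Algorithm 1 also applies directly to compact action sets $\mathcal A(x)$ of dimension $d_x$, with arbitrary rewards in $[0,1]$. If $\sum_td_{x_t}\le\bar dT$ for a known $\bar d>0$, its regret is at most $\sqrt{\bar dTL}+L$. The average dimension $\bar d$ corresponds to the average decision entropy of [24].

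**Apple tasting.** When the model determines the observation, $B_\nu(a)$ is one minus the probability of the likeliest observation. If label $1$ has probability $q$, the two actions have $\Delta_\nu-\beta B_\nu$ equal to $q$ and $1-q-\beta\min\{q,1-q\}$. Maximizing the smaller value gives $\mathcal O_\beta=1/(\beta+2)$. Hence
$$R^{\rm det}=(2+o(1))\sqrt{T\log N}\qquad(\log T\ll\log N\ll T).$$
This supplies the constant for the rate found in [7].

**Bandit classification.** Guessing the likeliest label gives $\mathcal O_\beta\le(1-(1+\beta)/K)_+$, and uniform $\nu$ shows that equality holds. Thus $\Psi=(K-1)\min\{L,T/K\}$. Randomized algorithms achieve $O(KL/\log K)$ when $N\ge K$ [8]. Taking $T=K^2$ and $L\asymp\log^2K$ shows that the factor of order $\ell$ in Corollary 1 is necessary.

## 4 Optimism with regression oracles

A *data set* is a finite list of inputs with labels in $[0,1]$ and nonnegative weights. An *offline oracle* returns a member of the class that minimizes the weighted square loss.

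An *online oracle with regret $R$* maintains a $[0,1]$-valued predictor and receives batches of total weight at most $1$. It is charged on each batch before updating. On every sequence of batches, its total loss is at most that of the best member of the class plus $R$.

A *call* is one offline solve or one online update. The algorithm may fabricate data, copy or rewind the online oracle, and evaluate returned functions anywhere.

**Theorem 4 (regression on $\mathcal F$ is not enough).** *Let $K=2$, $x_t=t$, and let $m\ge1$ be an integer. Consider a deterministic algorithm that accesses $\mathcal F$ only through fewer than $\frac12e^{m/2}$ calls. There exist a class with $\log N\le m\log(6T)$, an offline oracle, an online oracle with regret $4\log N+1$, and a noiseless environment in which the algorithm has regret at least $T/4$.*

Take $m=\lceil\log^2T\rceil$. SquareCB then has regret $\tilde O(\sqrt T)$ with $T$ calls, while every deterministic algorithm with polynomially many calls has linear regret. Thus no deterministic method retains the oracle efficiency of UCCB for arbitrary contexts.

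The obstruction is cancellation. On unplayed actions, $f^*$ can deviate from the estimate with signs that no query anticipates. Squaring removes the signs, so we consider the class
$$\mathcal G=\big\{(x,a,c)\mapsto\tfrac12+\tfrac12(f(x,a)-c)^2:\ f\in\mathcal F\big\},\qquad c\in[0,1].$$

> **Algorithm 3.** Input $\beta>0$ and online oracles for $\mathcal F$ and $\mathcal G$, with current predictors $\hat f$ and $\hat g$. In round $t$:
>
> 1. Observe $x_t$. Put $c_t(a)=\hat f(x_t,a)$ and $v_t(a)=2\hat g(x_t,a,c_t(a))-1$.
> 2. Play $a_t\in\arg\max_a\{c_t(a)+2\beta v_t(a)\}$. Send $(x_t,a_t)$ with label $r_t$ and weight $1$ to the first oracle.
> 3. Put $p_t(a)=1/(4\beta(z_t-c_t(a)))$, where $z_t>\max_ac_t(a)$ makes $p_t$ sum to one.
> 4. Send one batch to the second oracle. It contains $(x_t,a,c_t(a))$ with label $1$ and weight $p_t(a)/2$ for each $a$. It also contains $(x_t,a_t,c_t(a_t))$ with label $0$ and weight $1/2$.

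Here $p_t$ is the inverse-gap distribution [1, 11], and it is never sampled. The bonus is trained upward on actions that a randomized learner would have played, and downward on the action actually played. Optimistic pseudo-labels have been used for exploration in [17]. Training in this way resembles derandomization by conditional expectations [3].

**Theorem 5 (a learned bonus suffices).** *If the two oracles have regrets $R_1$ and $R_2$, then Algorithm 3 with $\beta=\frac14\sqrt{(K+1)T/(R_1+2R_2)}$ has regret at most $2\sqrt{(K+1)T(R_1+2R_2)}$ in every environment.*

Since $|\mathcal G|\le N$, deterministic oracles with $R_1,R_2=O(\log N)$ exist. An efficient oracle for $\mathcal G$ is an additional assumption, and Theorem 4 shows that it cannot in general be built from black-box oracles for $\mathcal F$.

## 5 Conclusion and future directions

For arbitrary contexts and large function classes, optimism is first-order optimal among deterministic methods, and saturated information determines its regret. Giving up randomization costs at most a logarithmic factor in regret, but it can rule out oracle efficiency.

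Three questions remain. The first is the exact deterministic regret when $N$ is only polynomial in $T$. The second is to characterize the infinite classes that are deterministically learnable. The third is whether a learned bonus can be propagated through Bellman updates in reinforcement learning with large state spaces.

## References

[1] N. Abe and P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.

[2] A. Agarwal, M. Dudík, S. Kale, J. Langford and R. Schapire. Contextual bandit learning with predictable rewards. AISTATS, 2012.

[3] N. Alon and J. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[4] J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1979.

[5] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[6] Z. Chase, S. Ito and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

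[7] Z. Chase and I. Mehalel. Deterministic apple tasting. arXiv preprint, 2024.

[8] Y. Filmus, S. Hanneke, I. Mehalel and S. Moran. Bandit-feedback online multiclass classification: variants and tradeoffs. arXiv:2402.07453, 2024.

[9] D. Foster, N. Golowich and Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.

[10] D. Foster, S. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[11] D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. ICML, 2020.

[12] D. Foster and A. Rakhlin. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.

[13] D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.

[14] A. Krishnamurthy, Z. S. Wu and V. Syrgkanis. Semiparametric contextual bandits. ICML, 2018.

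[15] T. Lattimore and A. György. Mirror descent and the information ratio. COLT, 2021.

[16] G. Neu, M. Papini and L. Schwartz. Optimistic information-directed sampling. COLT, 2024.

[17] A. Pacchiano, S. Singh, E. Chou, A. Berg and J. Foerster. Neural pseudo-label optimism for the bank loan problem. NeurIPS, 2021.

[18] H. Qin and C. Zhang. Taming the monster every context: complexity measure and unified framework for offline-oracle efficient contextual bandits. arXiv:2602.09456, 2026.

[19] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.

[20] D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

[21] D. Simchi-Levi and Y. Xu. Bypassing the monster: a faster and simpler optimal algorithm for contextual bandits under realizability. arXiv:2003.12699, 2020.

[22] J. Spencer and P. Winkler. Three thresholds for a liar. *Combinatorics, Probability and Computing*, 1992.

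[23] V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 1998.

[24] Y. Xu and A. Zeevi. Upper counterfactual confidence bounds: a new optimism principle for contextual bandits. arXiv:2007.07876, 2020.

[25] Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. arXiv:2310.00806, 2023.

[26] T. Zhang. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 2022.

## A Proofs of the upper bounds

### A.1 Proof of Lemma 1

Write $f(a)=c+\theta^\top a$, $\bar f=\mathbb Ef$ and $\bar\theta=\mathbb E\theta$. Let $a_f$ maximize $f$, with mean $\bar a$ and covariance $\Sigma$. Let $a'$ have the law of $a_f$ and be independent of $f$. The vector $a_f-\bar a$ lies in the range of $\Sigma$, so the AM–GM inequality gives
$$\begin{aligned}\mathbb Ef(a_f)-\mathbb E\bar f(a')&=\mathbb E(\theta-\bar\theta)^\top(a_f-\bar a)\\&\le\beta\,\mathbb E(\theta-\bar\theta)^\top\Sigma(\theta-\bar\theta)+\frac1{4\beta}\mathbb E(a_f-\bar a)^\top\Sigma^{+}(a_f-\bar a).\end{aligned}$$
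The last expectation is $\operatorname{rank}\Sigma\le d$. For fixed $f$, the quadratic form $(\theta-\bar\theta)^\top\Sigma(\theta-\bar\theta)$ is the variance of $(f-\bar f)(a')$, and hence is at most its second moment. Therefore
$$\mathbb E\max_af(a)\le\mathbb E_{a'}\big[\bar f(a')+\beta\operatorname{Var}_ff(a')\big]+\frac d{4\beta}.$$
Bound the average over $a'$ by a maximum. ∎

### A.2 Proof of Lemma 2

Extend $G$ to nonnegative vectors by
$$G(Q)=\sum_iw_i\prod_{y:P_i(y)>0}\big(Q(y)/P_i(y)\big)^{P_i(y)}.$$
This function is continuous and homogeneous of degree one. At a distribution with $Q(y)>0$,
$$\partial_yG(Q)=\sum_iw_iu_i^Q(y),\qquad u_i^Q(y)=e^{-\mathrm{KL}(P_i\|Q)}\frac{P_i(y)}{Q(y)}.$$

(b) At a maximizer, $\partial_yG$ is constant on the support of $Q$. By homogeneity this constant is $G(Q)$. Multiplying by $Q(y)$ gives the identity on the support. Off the support, both sides vanish.

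(a) For $\delta>0$, let $Q$ maximize $G(Q)+\delta\sum_y\log Q(y)$. It has full support, and $\partial_yG+\delta/Q(y)$ is constant in $y$. Averaging under $Q$ shows that the constant is $G(Q)+\delta|\mathcal Y|$. Thus
$$\sum_iw_iu_i^Q(y)\le\max G+\delta|\mathcal Y|,\qquad\prod_{y:P_i(y)>0}u_i^Q(y)^{P_i(y)}=1.$$
The vectors $u_i^Q$ remain bounded as $\delta\to0$. Any limit point has the required properties. ∎

### A.3 Upper bounds in Theorems 1 and 3

Let $b_t=B_{\nu_t}$ for Algorithm 2. For Algorithm 1, let $b_t=\sigma_t^2$, and define $\nu_t$ using Bernoulli models. In both cases $b_t\le B_{\nu_t}$, by (1). The action $a_t$ attains
$$o_t=\min_a\{\Delta_{\nu_t}(a)-\beta b_t(a)\}.$$

For $\Delta\in[0,1]$ we have $(1+1/\beta)^\Delta\le1+\Delta/\beta$. By Lemma 2(a), whatever the observation, the normalizing constant in step 4 is at most
$$\max_Q\sum_iw_t(i)\Big(e^{-\mathrm{KL}(P_i\|Q)}+\frac{\Delta_i}\beta\Big)=1-B_{\nu_t}(a_t)+\frac{\Delta_{\nu_t}(a_t)}\beta\le e^{o_t/\beta}.$$

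The logarithm of the multiplier of $i^*$ has nonnegative conditional mean. For Algorithm 2 this is Lemma 2(a). For Algorithm 1 it follows from that lemma, Assumption 1 and concavity of the logarithm. Hence $i^*$ is almost surely never discarded, and
$$\mathbb E[\log w_{t+1}(i^*)\mid H_{t-1},x_t]\ge\log w_t(i^*)+\Delta_{i^*}\log(1+1/\beta)-o_t/\beta.$$
Sum over $t$, and use $w_1(i^*)=1/N$, $w_{T+1}(i^*)\le1$ and $\log(1+1/\beta)\ge1/(\beta+\frac12)$. This gives
$$\text{regret}\le\Big(1+\frac1{2\beta}\Big)\Big(\mathbb E\sum_to_t+\beta L\Big).\tag{3}$$

For Algorithm 1, Lemma 1 gives $\sum_to_t\le\bar dT/(4\beta)$, where $\bar d=K-1$ in Theorem 1. With $\beta=\frac12\sqrt{\bar dT/L}$, the bound (3) becomes $\sqrt{\bar dTL}+L$.

For Algorithm 2 we have $o_t\le\mathcal O_\beta$. Take $\beta=\beta_0+\alpha$ with $\beta_0\ge0$ and $\alpha>0$. By monotonicity of $\mathcal O$, the regret is at most $(1+\frac1{2\alpha})(T\mathcal O_{\beta_0}+\beta_0L+\alpha L)$. The infimum over $\beta_0$ and $\alpha$ is $\Psi+\sqrt{2\Psi L}+L/2$. ∎

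### A.4 Proof of Theorem 2

Assumption 1 and the guarantee of the aggregating algorithm imply
$$\mathbb E\sum_t\big(\hat f_t(x_t,a_t)-f^*(x_t,a_t)\big)^2\le L/2.\tag{4}$$

Fix the whole history and a context $x$. Let $a^*$ be optimal at $x$, let $\Delta(a)$ be the gap of $a$, and put
$$E_a=\sum_{t:\pi_t(x)=a}\big(\hat f_t(x,a)-f^*(x,a)\big)^2.$$
By Cauchy–Schwarz, $|m_t(x,a)-f^*(x,a)|\le\sqrt{E_a/n_t(x,a)}$ for $t>K$.

Consider the actions $a\ne a^*$ that are chosen at least twice at $x$. Let $n_a+1$ be the number of times $a$ is chosen, and put $n=\sum_an_a$. When $a$ is last chosen, its count is $n_a$, and $a^*$ has a count $j_a$ with $1\le j_a\le T-n$. Comparing their indices gives
$$\Delta(a)\le\sqrt{\frac{E_a}{n_a}}+\frac T{4\beta n_a}+\sqrt{\frac{E_{a^*}}{j_a}}-\frac T{4\beta j_a}.$$
By AM–GM,
$$\sqrt{\frac{E_a}{n_a}}\le\frac{\beta E_a}{n_a}+\frac1{4\beta},\qquad\sqrt{\frac{E_{a^*}}{j_a}}\le\frac{\beta E_{a^*}}n+\frac n{4\beta j_a}.$$
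Since $T-n\ge j_a$, we obtain $n_a\Delta(a)\le\beta E_a+T/(4\beta)+\beta E_{a^*}n_a/n$. Summing, and adding one play for each action, gives
$$\sum_t\Delta(\pi_t(x))\le\beta\sum_aE_a+\frac{(K-1)T}{4\beta}+K.$$

Now draw $x$ from the context distribution, independently of the history. Both $\pi_t$ and $\hat f_t$ are determined by $H_{t-1}$. So in expectation we may replace $x$ by $x_t$ in the $t$-th term on each side. By (4), the regret is at most $\beta L/2+(K-1)T/(4\beta)+K$. Substitute the value of $\beta$. ∎

*The randomized bound in Section 2.2.* Since $\mathbb E(f(a)-c)^2\ge\operatorname{Var}f(a)$ for every constant $c$, Lemma 1 and the minimax theorem give, in each round, an action distribution such that for every $i$,
$$\mathbb E_a\Big[\max_{a'}f_i(x_t,a')-f_i(x_t,a)-\beta\big(f_i(x_t,a)-\hat f_t(x_t,a)\big)^2\Big]\le\frac{K-1}{4\beta}.$$
Sample from it and apply (4), which holds for arbitrary contexts. The same $\beta$ gives $R^{\rm rand}\le\sqrt{(K-1)TL/2}$.

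## B Proofs of the lower bounds

The lower bounds are trivial when $\varepsilon\ge1/5$, so assume $\varepsilon<1/5$. An *$n$-list* is the uniform distribution on models $M_1,\dots,M_n$, with repetitions allowed.

### B.1 The potential lemma

**Lemma 3.** *Let $0\le\psi\le T$ and $\log(en)\le\ell$. Suppose that for every $\beta\ge1$ there is an $n$-list $\nu$ with*
$$\Delta_\nu(a)-\beta B_\nu(a)\ge(\psi-\beta L)_+/T\qquad\text{for all }a.\tag{5}$$
*Then $R^{\rm det}\ge(1-5\varepsilon)\psi-2L$. If (5) holds with $I_\nu$ in place of $B_\nu$, the same bound holds for $R^{\rm rand}$.*

*Proof.* Set
$$\lambda=\frac\varepsilon{\log(en)},\qquad s=1+\frac1\lambda,\qquad\kappa=(1+\lambda)n^\lambda\le e^\varepsilon,$$
$$c=(1-\varepsilon)e^{-2\varepsilon}\frac T{T+L},\qquad v=\frac cT\big[(1-\varepsilon)\psi-(1+\varepsilon)L\big].$$
We have $(1-\varepsilon)^3e^{-2\varepsilon}\ge1-5\varepsilon$ and $\psi T/(T+L)\ge\psi-L$. Therefore $(1-\varepsilon)vT\ge(1-5\varepsilon)\psi-2L$. It suffices to assume $v>0$ and to rule out an algorithm whose regret is always at most $(1-\varepsilon)vT$.

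**Step 1: the potential.** Take $\mathcal X=\mathcal M^N$ and $F_i(x)=x(i)$, so that a context names one model for each hypothesis. Fix a deterministic algorithm.

For a history $H$ of length $t$, let $V_i(H)\ge0$ be the supremum, over context rules, of the expected regret in rounds $t+1,\dots,T$ when play continues from $H$ with true index $i$. This is defined whether or not $H$ has positive probability under $i$. Put
$$D_i(H)=\big(v(T-t)-V_i(H)\big)_+\in[0,vT],\qquad Z=\sum_iD_i^s,\qquad W=\sum_iD_i^{s-1}.$$

Suppose context $x$ follows $H$ and the algorithm plays $a$. Use primes for values after the next observation $y$. One available context rule presents $x$ and then continues nearly optimally. So $V_i\ge\Delta_M(a)+\mathbb E_{y\sim M(a)}V_i'$, where $M=x(i)$. Whenever $D_i>0$, this implies
$$\mathbb E_{y\sim M(a)}D_i'-D_i\ge\Delta_M(a)-v.\tag{6}$$

**Step 2: an elementary inequality.** Let $\phi(u)=u\log u-u+1$. For $D,D'\ge0$ and $0\le u\le n$, we claim that
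$$(D')^s\ge D^s+sD^{s-1}u(D'-D)-\kappa D^s\phi(u).\tag{7}$$
Young's inequality gives $(D')^s\ge sD^{s-1}uD'-(s-1)D^su^{1+\lambda}$. This is (7) with $\kappa\phi(u)$ replaced by $\chi(u)=(s-1)u^{1+\lambda}-su+1$. Both $\chi$ and $\phi$ vanish at $1$, as do their first derivatives. On $(0,n]$ we have $\chi''(u)=(1+\lambda)u^{\lambda-1}\le\kappa\phi''(u)$. Hence $\chi\le\kappa\phi$ on $[0,n]$.

**Step 3: one round.** Suppose $t<T$ and
$$Z(H)\ge(n/\varepsilon)(vT)^s.\tag{8}$$
We show that some one-round extension of $H$ has $Z'\ge e^{-(1-\varepsilon)L/T}Z$.

Choose the list $M_1,\dots,M_n$ given by (5) for
$$\beta=\frac{1+\varepsilon}{1-\varepsilon}\Big(1+\frac{\kappa Z}{sW}\Big).$$
Sort the hypotheses by decreasing $D_i$, and deal them in rotation into $n$ groups. Define the context $x$ by assigning $M_j$ to group $j$.

When a decreasing nonnegative sequence is dealt in rotation, any two group sums differ by at most its largest term. By (8), we also have $W\ge Z/(vT)\ge(n/\varepsilon)(vT)^{s-1}$. Consequently, for every group $j$,
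$$\sum_{i\in\text{group }j}D_i^s\in(1\pm\varepsilon)\frac Zn,\qquad\sum_{i\in\text{group }j}D_i^{s-1}\in(1\pm\varepsilon)\frac Wn.\tag{9}$$

Let $a$ be the algorithm's action at $x$, and let $Q$ attain the minimum in $B_\nu(a)$. Put
$$h_j=e^{-\mathrm{KL}(M_j(a)\|Q)},\qquad u_j(y)=h_j\frac{M_j(a)(y)}{Q(y)}\quad(y\in\operatorname{supp}Q).$$
Lemma 2(b), with weights $1/n$, shows that $u_j\le n$. A direct calculation gives
$$\mathbb E_Q\phi(u_j)=1-h_j,\qquad\frac1n\sum_j(1-h_j)=B_\nu(a).$$
The first identity also holds when $h_j=0$, because $\phi(0)=1$.

If $i$ is in group $j$ and $D_i>0$, then (6) gives
$$\mathbb E_Q[u_j(D_i'-D_i)]\ge h_j(\Delta_{M_j}(a)-v)\ge\Delta_{M_j}(a)-v-(1-h_j).$$
Apply (7) with $u=u_j(y)$, average over $y\sim Q$, and sum over $i$. Using (9), we obtain
$$\begin{aligned}\mathbb E_QZ'&\ge Z+sW\big[(1-\varepsilon)\Delta_\nu(a)-v\big]-(1+\varepsilon)(sW+\kappa Z)B_\nu(a)\\&=Z+sW\big[(1-\varepsilon)(\Delta_\nu(a)-\beta B_\nu(a))-v\big].\end{aligned}\tag{10}$$
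By (5), $\Delta_\nu(a)-\beta B_\nu(a)\ge c(\psi-\beta L)/T$. Substituting the definitions of $\beta$, $v$ and $c$ gives
$$\mathbb E_QZ'\ge Z\Big(1-(1+\varepsilon)\kappa c\frac LT\Big)\ge Z\Big(1-\frac{(1-\varepsilon)L}{T+L}\Big)\ge Ze^{-(1-\varepsilon)L/T}.$$
The last step uses $1-z\ge e^{-z/(1-z)}$. Some observation $y$ makes $Z'$ at least as large as its average.

**Step 4: iteration.** If the regret is always at most $(1-\varepsilon)vT$, then $Z(\emptyset)\ge N(\varepsilon vT)^s$. Using $\log(1/\varepsilon)\le1/(e\varepsilon)$, we have
$$\log\frac n\varepsilon+s\log\frac1\varepsilon\le\log(en)\Big(1+\frac2{e\varepsilon}+\frac1{e\varepsilon^2}\Big)\le\frac\ell{\varepsilon^2}=\varepsilon L.$$
Hence $e^{-(1-\varepsilon)L}Z(\emptyset)\ge(n/\varepsilon)(vT)^s$. Step 3 can therefore be applied $T$ times, with (8) holding throughout. It produces a history of length $T$ with $Z>0$. But every $D_i$ vanishes at time $T$, a contradiction.

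**Randomized algorithms.** Inequality (6) now holds after averaging over the action. In Step 3, for each action $a$ use $Q=\frac1n\sum_jM_j(a)$ and $u_j=M_j(a)/Q\le n$. Then
$$\mathbb E_a\mathbb E_Q[u_j(D_i'-D_i)]\ge\mathbb E_a\Delta_{M_j}(a)-v,\qquad\frac1n\sum_j\mathbb E_Q\phi(u_j)=I_\nu(a).$$
Thus (10) holds with $I_\nu$ in place of $B_\nu$, after averaging over $a$. The rest of the proof is unchanged. ∎

### B.2 Lower bound in Theorem 3

We may assume $\Psi\ge1$. Put $\psi=\Psi-1\le T$ and $n=\lceil8T^4\log(2|\mathcal A|)\rceil$, so that $\log(en)\le\ell$. We verify (5).

If $\psi\le\beta L$, take a list that repeats one model. It has $B_\nu=0$, so (5) holds.

Otherwise $1\le\beta\le T$, since $\varepsilon<1/5$ implies $L\ge1$. Choose $\nu_0$ within $1/(2T)$ of the supremum defining $\mathcal O_\beta$, and let $Q_a$ attain $B_{\nu_0}(a)$. For $M\sim\nu_0$, the variable
$$\xi_a(M)=\Delta_M(a)-\beta\big(1-e^{-\mathrm{KL}(M(a)\|Q_a)}\big)$$
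has mean at least $\mathcal O_\beta-1/(2T)$, and it lies in an interval of length at most $2T$.

Draw $n$ independent models from $\nu_0$. By Hoeffding's inequality, the sample mean of $\xi_a$ is below $\mathcal O_\beta-1/T$ with probability at most $e^{-n/(8T^4)}\le1/(2|\mathcal A|)$. So some sample avoids this event for all actions. Its list $\nu$ satisfies
$$\Delta_\nu(a)-\beta B_\nu(a)\ge\mathbb E_\nu\xi_a\ge\mathcal O_\beta-\frac1T\ge\frac{\psi-\beta L}T.$$
Lemma 3 completes the proof. ∎

### B.3 Lower bound in Theorem 1

Use Bernoulli rewards. In the base model, action $1$ has mean $1/2$ and all other actions have mean $0$. For $j=2,\dots,K$, model $j$ raises the mean of action $j$ to $1$. Let $\nu$ give each of these $K-1$ models mass $q=1/(K+2\beta)$, and give the remaining mass to the base model.

Action $1$ has $\Delta_\nu=(K-1)q/2$ and $B_\nu=0$. Every other action has $\Delta_\nu\ge(1-q)/2$, and taking $Q=\mathrm{Ber}(0)$ shows that it has $B_\nu\le q$. Therefore
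$$\mathcal O_\beta\ge\frac{K-1}{4\beta+2K},\qquad\Psi\ge\sqrt{(K-1)TL}-\frac{KL}2.$$
Apply Theorem 3 and the inequality $KL/2+2L+1\le3KL$. ∎

### B.4 Proof of Corollary 1

We first show that $I_\nu(a)\le\Lambda B_\nu(a)$ for the lists of Appendix B.2. Let $Q$ attain $B_\nu(a)$, and put $k_j=\mathrm{KL}(M_j(a)\|Q)$.

Suppose $k<\infty$. By Lemma 2(b), $Q$ is a mixture of the $M_j(a)$, so convexity gives $k_j\le k$. Since $1-e^{-z}\ge z/(1+z)$, we get $I_\nu(a)\le\frac1n\sum_jk_j\le(1+k)B_\nu(a)$.

For the other bound, let $J=\{j:k_j>1\}$ and $b=|J|/n$. Put $Q'=(1-b)Q+\frac1n\sum_{j\in J}M_j(a)$. The divergence $\mathrm{KL}(M_j(a)\|Q')$ is at most $\log n$ for $j\in J$, and at most $k_j-\log(1-b)$ otherwise. Since $-(1-b)\log(1-b)\le b$,
$$I_\nu(a)\le\frac1n\sum_{j\notin J}k_j+b\log(en)\le\frac\ell n\sum_j\min\{1,k_j\}\le2\ell B_\nu(a).$$

Now assume $\Psi\ge1$, as we may. Given $\beta\ge1$, use the list built in Appendix B.2 for the parameter $\Lambda\beta$. It satisfies
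$$\Delta_\nu(a)-\beta I_\nu(a)\ge(\psi-\Lambda\beta L)_+/T\ge(\psi/\Lambda-\beta L)_+/T.$$
The randomized part of Lemma 3 gives the first claim. Combining it with the upper bound of Theorem 3 gives the second. ∎

## C Proofs for regression oracles

### C.1 Proof of Theorem 4

Let $\mathcal F_0$ consist of all functions $\{1,\dots,T\}\times\{1,2\}\to\{0,\frac12,1\}$ that differ from $\frac12$ in at most $m$ places. Then $|\mathcal F_0|\le(4T+1)^m$.

Fix an offline oracle for $\mathcal F_0$. As its online oracle, use the exponentially weighted average with rate $1/2$. The loss of a batch of total weight at most $1$ is $\frac12$-exp-concave, so this oracle has regret at most $2\log|\mathcal F_0|$ [5].

Run the algorithm with these oracles and with every reward equal to $\frac12$. This fixes its actions $a_1,\dots,a_T$. It also fixes one data set for each call. For an online call, this is the union of all batches fed to that copy of the oracle.

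Draw independent uniform signs $\sigma_t$. Define $f^*(t,a_t)=\frac12$, and $f^*(t,a)=\frac12+\frac12\sigma_t$ for $a\ne a_t$.

**Claim.** On any fixed data set, $f^*$ has smaller loss than every member of $\mathcal F_0$ with probability at most $e^{-m/2}$.

To prove this, let input $z$ have total weight $\omega_z$ and weighted mean label $\frac12+b_z$, so that $|b_z|\le\frac12$. Changing the prediction at $z$ from $\frac12$ to $\frac12+\frac12\sigma$ reduces the loss by $\omega_z(\sigma b_z-\frac14)$. The better sign gains $g_z=\omega_z(|b_z|-\frac14)$. If $g_z>0$, the other sign gains at most $-3g_z$.

Inputs with $g_z\le0$ cannot help $f^*$, so we discard them. If at most $m$ inputs remain, a member of $\mathcal F_0$ gains $g_z$ at each of them, and the claim holds.

Otherwise, let $S$ contain the $m$ inputs with the largest $g_z$, and put $\tau=\min_{z\in S}g_z$. Some member of $\mathcal F_0$ gains $\sum_{z\in S}g_z$. Let $X_z$ be the gain of $f^*$ at $z$. These variables are independent. Each is either identically zero, or equals $g_z$ with probability $\frac12$ and is at most $-3g_z$ otherwise.

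For $z\notin S$, we have $\mathbb Ee^{X_z/(2\tau)}\le1$, because $e^u+e^{-3u}\le2$ on $[0,\frac12]$. For $z\in S$,
$$\mathbb Ee^{(X_z-g_z)/(2\tau)}\le\max\{e^{-1/2},(1+e^{-2})/2\}=e^{-1/2}.$$
Markov's inequality gives $\Pr(\sum_zX_z>\sum_{z\in S}g_z)\le e^{-m/2}$, which proves the claim.

With probability at least $\frac12$, at least $T/2$ signs are positive. By a union bound over the calls, we can fix such signs so that $f^*$ beats $\mathcal F_0$ on none of the data sets. Put $\mathcal F=\mathcal F_0\cup\{f^*\}$, so that $N\le(6T)^m$.

The offline oracle for $\mathcal F$ returns the old answer whenever it is still optimal, and returns $f^*$ otherwise. The online oracle follows the old one until $f^*$ first beats all of $\mathcal F_0$ on the accumulated data. It then restarts exponential weights over $\mathcal F$. On every sequence, its regret is at most $2\log N$ before the batch that triggers the restart, $1$ on that batch, and $2\log N$ afterwards.

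With these oracles and noiseless rewards from $f^*$, the algorithm sees exactly the run fixed above. It loses $\frac12$ whenever $\sigma_t=1$, so its regret is at least $T/4$. ∎

### C.2 Proof of Theorem 5

Put $e_t(a)=(f^*(x_t,a)-c_t(a))^2\in[0,1]$. By AM–GM, for every $a$,
$$f^*(x_t,a)\le c_t(a)+\frac1{4\beta p_t(a)}+\beta p_t(a)e_t(a)\le z_t+\beta\,\mathbb E_{p_t}e_t.$$
The definition of $p_t$, the choice of $a_t$, and AM–GM give, respectively,
$$z_t=\mathbb E_{p_t}c_t+\frac K{4\beta},\qquad\mathbb E_{p_t}[c_t+2\beta v_t]\le c_t(a_t)+2\beta v_t(a_t),$$
$$c_t(a_t)-f^*(x_t,a_t)\le\beta e_t(a_t)+\frac1{4\beta}.$$
So the gap of $a_t$ is at most
$$\frac{K+1}{4\beta}+\beta\big(\mathbb E_{p_t}[e_t-2v_t]+2v_t(a_t)+e_t(a_t)\big).\tag{11}$$

Compare the second oracle with the member of $\mathcal G$ given by $f^*$. Its guarantee reads
$$\sum_t\Big(\mathbb E_{p_t}\big[(v_t-1)^2-(e_t-1)^2\big]+(v_t(a_t)+1)^2-(e_t(a_t)+1)^2\Big)\le8R_2.$$
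Using $v_t^2\ge0$ and $e_t^2\le e_t$, we obtain
$$\sum_t\big(\mathbb E_{p_t}[e_t-2v_t]+2v_t(a_t)\big)\le8R_2+3\sum_te_t(a_t).$$
The first oracle and Assumption 1 give $\mathbb E\sum_te_t(a_t)\le R_1$. Summing (11) therefore bounds the regret by
$$\frac{(K+1)T}{4\beta}+4\beta(R_1+2R_2).$$
Substituting the value of $\beta$ completes the proof. ∎
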